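\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ren}{R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\La}{\mathcal L_a}
\newcommand{\Ls}{\mathcal L_s}
\newcommand{\Pt}{\mathcal P}
\newcommand{\met}{\mathsf g}

\title[The Bakry--\'Emery Criterion for Underdamped Langevin Dynamics]{The Bakry--\'Emery Criterion for Underdamped Langevin Dynamics: Failure of Hypercontractivity and the Sharp R\'enyi Decay Law}
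\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the Bakry--\'Emery condition $\Ric+\nabla^2U\ge\rho>0$ does not imply hypercontractivity for underdamped Langevin dynamics. On spheres of dimension $n\ge3$ with $\Ric\ge n-1$ and volume bounded below, the $L^p$-to-$L^q$ norms, $q>p$, at any fixed time and friction can be arbitrarily large. For a quadratic potential on hyperbolic space of dimension $n\ge3$ they are infinite. We then determine what the condition does imply on closed manifolds. With friction $\gamma$, the worst-case time to halve a large order-two R\'enyi divergence $R$ is $R/\gamma+\gamma/\rho$, up to universal constants.

We also give two ways to recover fast relaxation on closed manifolds. If $U=0$, $\Ric\ge0$ and the diameter is at most $D$, an explicit friction schedule of order $n/t$ near $t=0$ mixes from every starting point in time $\mathcal O(D\log(n+1))$. For $n\ge5$, a singularity of order $1/t$ is necessary in an averaged sense. With constant friction, a space-time logarithmic Sobolev inequality and hypercontractivity follow from a spatial logarithmic Sobolev inequality and separate lower bounds on the sectional curvature and on $\nabla^2U$. The constants are dimension-free when the sectional curvature is nonnegative.
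\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Gross \cite{Gross}, a reversible diffusion is hypercontractive exactly when its invariant measure satisfies a logarithmic Sobolev inequality (LSI). Bakry and \'Emery \cite{BE} found a geometric condition that guarantees both properties. If $\mu_x\propto\e^{-U}\mathrm{vol}$ is a probability measure on a complete Riemannian manifold $M$ and
\begin{equation}\label{eq:BE}
\Ric+\nabla^2U\ge\rho>0,
\end{equation}
then
\begin{equation}\label{eq:lsi}
\Ent_{\mu_x}(q)\le\frac1{2\rho}\int\frac{|\nabla q|^2}{q}\ud\mu_x
\qquad\text{for every probability density }q.
\end{equation}
The criterion involves neither the dimension nor any other part of the curvature tensor; see \cite{BGL}.

This paper asks whether the same criterion governs the underdamped Langevin dynamics
\begin{equation}\label{eq:ULD}
\ud X_t=V_t\ud t,\qquad \mathrm DV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t
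\end{equation}
on the tangent bundle $TM$. Here $\mathrm D$ is the covariant differential and $\gamma>0$ is the friction. The invariant measure $\mu$ has spatial marginal $\mu_x$ and standard Gaussian velocities. We write $\Pt_t$ for the semigroup acting on densities relative to $\mu$. This equation underlies Bismut's hypoelliptic Laplacian \cite{BL}, and Villani \cite{V26} has recently given a systematic account of it.

Two sets of results suggest a positive answer. In $L^2$, Cao, Lu and Wang \cite{CLW} obtained the decay rate $\sqrt\rho$ at friction $\gamma\sim\sqrt\rho$ for convex potentials. Curvature enters their argument through Bochner's formula, and Eberle and L\"orler \cite{EL} extended it to manifolds under a Ricci-type lower bound. In flat space, Lu \cite{Lu} proved the same rate for the relative entropy. Li and Lu \cite{LL} then proved a space-time LSI for controlled kinetic paths, and deduced that $\Pt_t$ is hypercontractive on the time scale $\rho^{-1/2}$. They assume that $U$ is convex, that \eqref{eq:lsi} holds, and a growth condition on $\nabla^2U$. They have since treated certain nonconvex potentials in flat space \cite{LLP,LLH}.

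The common extension of these results would be a kinetic Bakry--\'Emery theorem. We show that it is false, and we identify the statements that replace it.

\subsection*{Main results}
Let $n=\dim M$. Apart from one example on hyperbolic space, all manifolds are closed and connected, and $U$ is smooth.

\medskip
\noindent(1) \textbf{Failure of the Bakry--\'Emery criterion.}
For every $n\ge3$ we construct metrics $\met_\eps$ on $S^n$, with $\Ric\ge n-1$ and volume bounded below, such that for $U=0$ and $q>p$
\begin{equation*}
\|\Pt_t\|_{L^p\to L^q}\ge c\,\e^{-C\gamma t}\,\eps^{-n(1/p-1/q)}
\end{equation*}
(Theorem~\ref{thm:trap}). Part (4) below shows that no such family exists for $n=2$.

For $n\ge5$, a second family with $\Ric\ge1$ and $U=0$ carries densities $g$ of arbitrarily large entropy such that
\begin{equation}\label{eq:intro-linear}
\Ent_\mu(\Pt_tg)\ge\Ent_\mu(g)-C_n-16n\gamma t
\end{equation}
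(Theorem~\ref{thm:linear}). Thus \eqref{eq:BE} gives no uniform exponential rate for the entropy either. On hyperbolic space of dimension $n\ge3$, one fixed quadratic potential satisfies \eqref{eq:BE}, while $\Pt_t$ is unbounded from $L^p$ to $L^q$ for all $t$, $\gamma$ and $q>p>1$ (Theorem~\ref{thm:hyp}).

The mechanism is trapping. A Ricci bound allows sets of very small volume from which a fixed fraction of the geodesics never leave. Brownian motion exits such a set almost at once. A Langevin particle must wait until the noise has changed a conserved angular momentum, which takes a time of order $1/\gamma$ however small the set is.

\medskip
\noindent(2) \textbf{The sharp decay law under a Ricci bound.}
Let $\Ren_2$ be the R\'enyi divergence of order two. Let $T_{1/2}(R,\gamma,\rho)$ be the longest time needed to pass from $\Ren_2\le R$ to $\Ren_2\le R/2$, over all closed weighted manifolds satisfying \eqref{eq:BE} and all initial laws. Theorem~\ref{thm:halving} states that, for $R$ larger than a universal constant,
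\begin{equation}\label{eq:intro-half}
T_{1/2}(R,\gamma,\rho)\asymp\frac R\gamma+\frac\gamma\rho,
\end{equation}
with universal implied constants. Kinetic hypercontractivity would give $1/\gamma$ in place of $R/\gamma$. The best friction in \eqref{eq:intro-half} is $\sqrt{\rho R}$, so it depends on the distance from equilibrium.

\medskip
\noindent(3) \textbf{Annealed friction.}
This suggests starting with a large friction and lowering it. Suppose that $U=0$, $\Ric\ge0$ and $\operatorname{diam}M\le D$. With a universal $c>0$, Theorem~\ref{thm:anneal} shows that
\begin{equation*}
\gamma(t)=\frac1D\Bigl(1+\frac n{\e^{ct/D}-1}\Bigr)
\qquad\text{gives}\qquad
\Ren_2(\nu_t\mid\mu)\le9n\log\frac1{1-\e^{-ct/D}},
\end{equation*}
where $\nu_t$ is the law at time $t$ from an arbitrary initial position and a Gaussian velocity. Near $t=0$ the schedule has the form $a/t$ of Nesterov's damping \cite{SBC}. This singularity cannot be avoided. For $n\ge5$, any schedule that bounds the entropy at time $t$ uniformly over this class of manifolds and initial positions must satisfy $\int_\eps^t\gamma\gtrsim\log(1/\eps)$ as $\eps\to0$ (Corollary~\ref{cor:necessary}).

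\medskip
\noindent(4) \textbf{Space-time LSI and hypercontractivity under a sectional bound.}
Assume \eqref{eq:lsi}, $\sec\ge-\kappa^2$ and $\nabla^2U\ge-K$, with $\kappa,K\ge0$. Let $D$ be the diameter and put
\begin{equation*}
\Lambda=\kappa D\coth(\kappa D)\,(\rho+2K+4n\kappa^2).
\end{equation*}
Theorem~\ref{thm:stlsi} is a space-time LSI for smooth controlled paths under these assumptions. Theorem~\ref{thm:hyper} deduces that $\Pt_t$ is a contraction from $L^p$ to $L^q$ whenever
\begin{equation*}
q-1\le(p-1)\exp\Bigl(\frac{\gamma\rho\,(t-8\rho^{-1/2})}{52(\Lambda+\gamma^2)}\Bigr).
\end{equation*}
Every smooth potential on a closed manifold satisfies the assumptions for some $\rho,\kappa,K$. If $\sec\ge0$, then $\Lambda=\rho+2K$ and the estimate is dimension-free. This covers products of spheres and of compact Lie groups with bi-invariant metrics. For example, together with the bounds of \cite{SZZ} it gives hypercontractivity, uniformly in the volume, for lattice Yang--Mills theory at strong coupling.

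\subsection*{Implications and discussion}
The variance and the entropy of \eqref{eq:ULD} depend on different curvatures. Corollary~\ref{cor:char} makes this precise: for $U=0$, the second-order Wasserstein inequality behind the flat theory holds if and only if $\sec\ge0$. The corresponding inequalities for the heat flow characterize $\Ric\ge0$ \cite{vRS}. There is a parallel in optimization, where negative sectional curvature obstructs acceleration \cite{HM,CB} and the factor $\kappa D\coth(\kappa D)$ also appears \cite{AOBL}.

Our metrics adapt two known ways of producing positive Ricci curvature: cross-sections with a fixed volume form, as in \cite{CN}, and doubly warped products, as in \cite{Nab,Pan}. The upper bounds in (2) and (3) combine the resolvent corrector of \cite{DMS,FLL} with a Nash-type argument in the spirit of \cite{GMT}. Part (4) builds on the Wasserstein corrector of \cite{Lu,LL,LLH}, with a proximal step \cite{JKO} as the target of the transport. The passage from the space-time LSI to hypercontractivity is that of \cite{LL}.

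We do not know whether $\Ric\ge1$ and $U=0$ give a uniform entropy decay rate when $n=3,4$, or when the volume is bounded below. We also do not know whether the factor $\log n$ in the mixing time of (3) is needed.

\section{Setting and preliminaries}\label{sec:setting}

Let $\La$ generate the Hamiltonian flow $\dot x=v$, $\nabla_{\dot x}v=-\nabla U$ on $TM$. It is a derivation and is skew-adjoint in $L^2(\mu)$. Let $\Ls=\Delta_v-v\cdot\nabla_v=-\nabla_v^*\nabla_v$ act in each tangent space. The process \eqref{eq:ULD} has generator $\La+\gamma\Ls$, and $\Pt_t=\e^{t(-\La+\gamma\Ls)}$. The overdamped generator and semigroup are $L=\Delta-\nabla U\cdot\nabla$ and $Q_s=\e^{sL}$.

We write $\Pi$ for the Gaussian average in $v$ and $\|\cdot\|$ for $L^2$ norms. For a probability measure $\nu=g\mu$, set
\begin{equation*}
\Ent(\nu\mid\mu)=\Ent_\mu(g)=\int g\log g\ud\mu,\qquad
\Ren_2(\nu\mid\mu)=\log\|g\|^2,\qquad
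I_v(g)=\int\frac{|\nabla_vg|^2}g\ud\mu.
\end{equation*}
Then $\Ent\le\Ren_2$, and both are lower semicontinuous under weak convergence. The Gaussian LSI gives
\begin{equation}\label{eq:entv}
0\le\Ent_v(g):=\Ent_\mu(g)-\Ent_{\mu_x}(\Pi g)\le\tfrac12I_v(g).
\end{equation}
We often use the entropy inequality
\begin{equation}\label{eq:gibbs}
\int F\ud\nu\le\Ent(\nu\mid\mu)+\log\int\e^F\ud\mu.
\end{equation}
If the metric $\met$ is replaced by $a^2\met$ and tangent spaces are identified isometrically, then $\mu$ and $\nabla_v$ are unchanged, while $(t,\gamma,\rho)$ becomes $(at,\gamma/a,\rho/a^2)$.

The process is constructed on the orthonormal frame bundle $O(M)$. With $H_1,\dots,H_n$ the canonical horizontal vector fields, solve
\begin{equation}\label{eq:frame}
\dot{\mathsf e}_t=\sum_iw_t^iH_i(\mathsf e_t),\qquad
\ud w_t=-\mathsf e_t^{-1}\nabla U(X_t)\ud t-\gamma w_t\ud t+\sqrt{2\gamma}\ud B_t,
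\end{equation}
where $X_t$ is the base point of $\mathsf e_t$, and put $V_t=\mathsf e_tw_t$.

Let $\mathcal S$ be the algebra of smooth functions on $TM$ whose lifts to $O(M)\times\RR^n$ have each derivative bounded by $C\e^{C|v|}$, with $C$ depending on the derivative. We use the same notation for vector-valued functions and for functions that also depend on $t$ in a compact interval. In this class one may differentiate under $\Pi$ and integrate by parts.

\begin{lemma}\label{lem:reg}
If $f\in\mathcal S$, then $\Pt_tf$ and $\Pt_t^*f$ belong to $\mathcal S$ on compact time intervals. The same holds for $\gamma=0$ and for smooth time-dependent friction.
\end{lemma}

\begin{proof}
On a compact time interval, $\sup_t|w_t|$ is at most $|w_0|$ plus a random variable with Gaussian tails. The noise in \eqref{eq:frame} is additive, and each derivative of the drift is bounded by $C(1+|w|)$. By Gr\"onwall's inequality and induction on the order, each derivative of the solution in the initial point is bounded by $C\exp(C\sup_t|w_t|)$. We may therefore differentiate $\Pt_t^*f=\EE f(X_t,V_t)$ under the expectation, and the required bounds follow. Time derivatives are given by the equation. The density evolution is obtained by reversing the velocity and the friction schedule.
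\end{proof}

If $f,W\in\mathcal S$ satisfy $(\partial_t+\La)f=\nabla_v^*W$, then for smooth functions $\psi$ and vector fields $\xi$ on $M$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\frac{\ud}{\ud t}\int f\psi\ud\mu&=\int f\,v\cdot\nabla\psi\ud\mu,\\
\frac{\ud}{\ud t}\int f\,v\cdot\xi\ud\mu&=\int f\bigl(\nabla\xi(v,v)-\nabla U\cdot\xi\bigr)\ud\mu+\int W\cdot\xi\ud\mu.
\end{aligned}
\end{equation}

When $U=0$ we also allow a \emph{friction schedule}, that is, a smooth function $\gamma:(0,\infty)\to(0,\infty)$ which need not be integrable at $0$. Let $(Z_s)_{s\in\RR}$ be a stationary Ornstein--Uhlenbeck process in $\RR^n$ with generator $\Ls$, independent of the initial frame. Put $w_t=Z_{\Gamma(t)}$, where $\Gamma(t)=\int_1^t\gamma$. Since $\int_0^t|w_s|\ud s<\infty$ almost surely, the first equation in \eqref{eq:frame} has a unique solution from time $0$. This defines the process \emph{started with Gaussian velocity}, and $\EE|V_t|^2=n$.

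By Gr\"onwall's inequality, its law $\nu_t$ at time $t>0$ depends weakly continuously on the law of $X_0$. For the same reason, $\nu_t$ is the weak limit of the laws obtained by starting at time $s\downarrow0$. In particular $\Ent(\nu_t\mid\mu)\le\Ent(\nu_0\mid\mu)$, where $\nu_0$ denotes the law of $X_0$ with a Gaussian velocity.

\section{Failure of the Bakry--\'Emery criterion}\label{sec:fail}

In this section constants depend only on $n$, unless indicated otherwise.

\subsection{Trapped geodesics}
A first integral with large entropy and small velocity gradient obstructs hypercontractivity.

\begin{lemma}\label{lem:obstruction}
Let $F\in C_c^\infty(TM)$ satisfy $\La F=0$ and $\|F\|=1$. For $1\le p<q<\infty$,
\begin{equation*}
\log\|\Pt_t\|_{L^p\to L^q}\ge\Bigl(\frac1p-\frac1q\Bigr)\Ent_\mu(F^2)-\gamma t\,\|\nabla_vF\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $f_0=(F^2+\delta)^{1/p}$ with $\delta>0$, and $f_s=\Pt_sf_0$. Since $\La F=0$,
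\begin{equation*}
\frac{\ud}{\ud s}\int F^2\log f_s\ud\mu
=\gamma\int\bigl(F^2|\nabla_v\log f_s|^2-2F\nabla_vF\cdot\nabla_v\log f_s\bigr)\ud\mu\ge-\gamma\|\nabla_vF\|^2.
\end{equation*}
At $s=0$ the integral $\int F^2\log f_s\ud\mu$ is at least $\Ent_\mu(F^2)/p$. At $s=t$ it is at most $\Ent_\mu(F^2)/q+\log\|f_t\|_{L^q}$, by \eqref{eq:gibbs}. Let $\delta\to0$, so that $\|f_0\|_{L^p}\to1$.
\end{proof}

\begin{theorem}[No uniform hypercontractivity]\label{thm:trap}
Let $n\ge3$ and $U=0$. For all small $\eps>0$ there is a smooth metric $\met_\eps$ on $S^n$, with $\Ric\ge n-1$ and volume at least $c>0$, such that
\begin{equation*}
\|\Pt_t\|_{L^p\to L^q}\ge c\,\e^{-C\gamma t}\,\eps^{-n(1/p-1/q)}
\qquad\text{for all }\gamma,t>0,\quad1\le p<q<\infty.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: a model on $\RR^n$.}
On the round $S^{n-1}$, let $Y$ generate the rotations of the first two coordinates, and let $\ell=|Y|\in[0,1]$. Let $\chi\in[0,1]$ be a smooth function of $\ell$, equal to $0$ for $\ell\le1/4$ and to $1$ for $\ell\ge1/2$. Define the metric $\mathsf h_s$ by multiplying lengths by $\e^{s\chi}$ along $Y$ and by $\e^{-s\chi/(n-2)}$ on $Y^\perp$. Then $Y$ is a Killing field of $\mathsf h_s$. The endomorphism $A=\frac12\mathsf h_s^{-1}\partial_s\mathsf h_s$ is trace-free and independent of $s$, with $|A|^2\le2$. For small $|s|$ we have $\Ric_{\mathsf h_s}\ge1/2$.

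Consider $\hat\met=\ud r^2+b(r)^2\mathsf h_{s(r)}$. The level sets of $r$ have shape operator $S=(b'/b)I+s'A$. For a unit vector $e$ tangent to a level set, the Riccati, Codazzi and Gauss equations give
\begin{equation}\label{eq:ric}
\begin{gathered}
\Ric(\partial_r,\partial_r)=-(n-1)\frac{b''}b-s'^2|A|^2,\qquad
\Ric(\partial_r,e)=s'(\operatorname{div}_{\mathsf h_s}A)(e),\\
\Ric(e,e)=\Ric_{\mathsf h_s}(e,e)-\bigl\langle(S'+(\tr S)S)e,e\bigr\rangle.
\end{gathered}
\end{equation}
Note that $e$ has length $1/b$ in the metric $\mathsf h_s$.

We choose three parameters in order: $N$ large, then $\delta$ small, then $\eta$ small. Fix $\omega\in C_c^\infty(-1,1)$ with $\omega'(0)=-2$ and $|\omega'|\le2$, and put $s(r)=\delta\,\omega((r-1)/\delta)$. Let $I_\delta=[1-\delta,1+\delta]$. Choose a smooth function $B$ with $-N\le B''\le0$ such that
\begin{equation*}
B=1+r\ \text{ for }r\le1-2\delta,\qquad B''=-N\ \text{ on }I_\delta,\qquad B''=0\ \text{ for }r\ge1+2\delta.
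\end{equation*}
For small $\delta$ we have $1/2\le B'\le1$. Let $b$ be a concave smoothing of $\min\{r,\eta B(r)\}$ that equals $r$ near $0$ and $\eta B$ on $[1/2,\infty)$.

On $I_\delta$ we have $1\le B\le3$, and \eqref{eq:ric} yields
\begin{equation*}
\Ric(\partial_r,\partial_r)\ge\frac{2N}3-8,\qquad|\Ric(\partial_r,e)|\le\frac{C_0}\eta,\qquad
\Ric(e,e)\ge\frac1{18\eta^2}-C(N,\delta),
\end{equation*}
where $C_0$ depends only on $n$. Take $N$ with $2N/3-8>36C_0^2$, and take $\eta$ so small that the last bound exceeds $1/(36\eta^2)$. Then $\Ric>0$ on $I_\delta\times S^{n-1}$. The three parameters are now fixed.

\emph{Step 2: closing up.}
The function $\mathcal V=-b''/b$ is nonnegative and has compact support in $(0,2)$. Solve
\begin{equation*}
b_\eps''=-(\mathcal V+\eps^2)b_\eps,\qquad b_\eps(0)=0,\quad b_\eps'(0)=1.
\end{equation*}
As $\eps\to0$, $b_\eps\to b$ smoothly on $[0,2]$. For $r\ge2$ we have $b_\eps=\alpha_\eps\eps^{-1}\sin(\eps r+r_\eps)$, with $\alpha_\eps\to b'(2)>0$ and $r_\eps\to0$. Doubling the metric $\ud r^2+b_\eps^2\mathsf h_{s(r)}$ across the first maximum of $b_\eps$ gives a smooth metric $\hat\met_\eps$ on $S^n$.

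Outside $I_\delta$ and its mirror image the cross-sections are round. The sectional curvatures there lie between $-b_\eps''/b_\eps$ and $(1-b_\eps'^2)/b_\eps^2$. Both are at least $\eps^2$, since $b_\eps'^2+\eps^2b_\eps^2$ is nonincreasing up to the maximum. On $I_\delta$, Step 1 gives $\Ric\ge c$ for small $\eps$. Hence $\met_\eps=\eps^2\hat\met_\eps$ has $\Ric\ge n-1$, and its volume tends to $b'(2)^{n-1}|S^n|$.

\emph{Step 3: a localized first integral.}
On $\Omega=(1-\delta,1)\times\{\ell>1/2\}$, the $\hat\met$-length of $Y$ is $b\,\e^s\ell$. The derivative of $b\,\e^s$ is positive at $1-\delta$ and negative at $1$. Hence there is $\ell_0$ with
\begin{equation*}
\max_{\partial\Omega}|Y|<\ell_0<\max_\Omega|Y|,
\end{equation*}
both for $\hat\met$ and for $\hat\met_\eps$ with $\eps$ small. Take $0\ne\chi_1\in C_c^\infty(1,2)$, and a smooth $\chi_2$ that vanishes exactly on $(-\infty,\ell_0]$. In the metric $\hat\met_\eps$, define
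\begin{equation*}
F(x,v)=\mathbf 1_\Omega(x)\,\chi_1(|v|)\,\chi_2\bigl(\langle v,Y\rangle/|v|\bigr).
\end{equation*}
This function is nonzero and vanishes near $\partial\Omega$, so it is smooth. Since $|v|$ and $\langle v,Y\rangle$ are conserved, $\La F=0$.

Normalize $F$ so that $\|F\|=1$. Then $\|\nabla_vF\|$ stays bounded as $\eps\to0$, because $\hat\met_\eps\to\hat\met$ on $\overline\Omega$. By Jensen's inequality, $\Ent_\mu(F^2)\ge-\log\mu_x(\Omega)\ge n\log(1/\eps)-C$. Rescaling the metric changes neither quantity, and Lemma~\ref{lem:obstruction} completes the proof.
\end{proof}

\subsection{Linear decay of the entropy}
To slow down the entropy we place traps at every scale between $\eps$ and $1$.

\begin{theorem}[No uniform entropy decay]\label{thm:linear}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] Let $n\ge5$ and $U=0$. There are a smooth metric on $S^n$ with $\Ric\ge1$ and a set $S_\eps\subset S^n$ with the following properties. The law $\nu_0=\mu(\,\cdot\mid x\in S_\eps)$ has entropy $H_\eps\ge\frac34(n-2)\log(1/\eps)-C$, and $H_\eps$ is continuous in $\eps$. For every friction schedule and every $t\ge\eps$,
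\begin{equation}\label{eq:linear}
\Ent(\nu_t\mid\mu)\ge H_\eps-C-16n\int_\eps^t\gamma(s)\ud s.
\end{equation}
\item[(ii)] There are a metric on $S^2$ with Gauss curvature at least $3/4$, a potential with $\Ric+\nabla^2U\ge5/8$, and a law $\nu_0$ of finite entropy $H_\eps\ge\log(1/\eps)-C$, such that
$\Ent(\nu_t\mid\mu)\ge H_\eps-C-64\gamma t$ for every constant friction $\gamma$ and every $t\ge0$.
\end{enumerate}
\end{theorem}

Since the entropy is nonincreasing, (i) gives \eqref{eq:intro-linear} for all $t\ge0$.

\begin{proof}
\emph{Step 1: the metric.}
Put $k=n-3\ge2$, and for $0\le r\le\pi/2$ define
\begin{equation*}
\Psi(r)=\frac1{16}\log\Bigl(1+\frac{\sin^2r}{\eps^2}\Bigr),\qquad
a=\e^{\Psi(\pi/2)-\Psi}\cos r,\qquad b=\e^{-2\Psi}\sin r.
\end{equation*}
The function $\Psi$ is even about $0$ and about $\pi/2$, and $b'(0)=1$, $a'(\pi/2)=-1$. Hence $\ud r^2+a^2\met_{S^2}+b^2\met_{S^k}$ is a smooth metric on $S^n$.

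We have $\Psi'=\vartheta\cot r$, where $\vartheta=\frac18\sin^2r/(\eps^2+\sin^2r)$ is increasing and lies in $[0,1/8]$. With $y=\vartheta\cot^2r$ this gives $\Psi''\ge-\vartheta-y$. Therefore
\begin{equation}\label{eq:secs}
\begin{aligned}
-a''/a&=1-2\vartheta-\vartheta y+\Psi''\ge\tfrac58-\tfrac98y,\\
-b''/b&=1+4y-4\vartheta y+2\Psi''\ge\tfrac34+\tfrac32y,\\
-a'b'/(ab)&=(1+y)(1-2\vartheta)\ge\tfrac34+\tfrac34y.
\end{aligned}
\end{equation}
From $0\le b'\le\cos r$ and $b\le\sin r$ we get $(1-b'^2)/b^2\ge1$. From $\Psi'\le\cot r$ we get $a\le\cot r$, and so
\begin{equation*}
\frac{1-a'^2}{a^2}\ge\tan^2r-(\tan r+\vartheta\cot r)^2\ge-\frac14-\frac18y.
\end{equation*}
The eigenvalues of the Ricci tensor are
\begin{equation*}
-2\frac{a''}a-k\frac{b''}b,\qquad
-\frac{a''}a+\frac{1-a'^2}{a^2}-k\frac{a'b'}{ab},\qquad
-\frac{b''}b+(k-1)\frac{1-b'^2}{b^2}-2\frac{a'b'}{ab}.
\end{equation*}
For $k\ge2$, each of the resulting lower bounds has constant term at least $1$ and a nonnegative coefficient of $y$. Thus $\Ric\ge1$.

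\emph{Step 2: volumes.}
Let $S_\eps=\{r\le\eps\}$, so that $H_\eps=-\log\mu_x(S_\eps)$. The law of $r$ under $\mu_x$ has density proportional to $\cos^2r\,\sin^kr\,\e^{-2(k+1)\Psi}$. The integral of this function over $[0,\eps]$ is comparable to $\eps^{k+1}$, and its total integral is at least $c\,\eps^{(k+1)/4}$. This proves the claims about $H_\eps$. Since $\int_0^\infty r^k(1+r^2/\eps^2)^{-n}\ud r\le C\eps^{k+1}$, we also have
\begin{equation}\label{eq:weight}
\int\frac{\e^{-16n\Psi}}{\cos r}\ud\mu_x\le C\e^{-H_\eps}.
\end{equation}
By \eqref{eq:gibbs} with $F=-16n\Psi$,
\begin{equation}\label{eq:entlow}
\Ent(\nu_t\mid\mu)\ge H_\eps-C-16n\,\EE\Psi(X_t).
\end{equation}

\emph{Step 3: angular momentum.}
Let $v'$ be the component of $v$ tangent to the factor $S^2$, and let $\mathsf J=\e^{-\Psi}\cos r\,|v'|$. Up to a constant factor, $\mathsf J^2=\sum_i\langle v,Y_i\rangle^2$, where $Y_1,Y_2,Y_3$ generate the rotations of $S^2$. Thus $F=\frac12\log(\eps^2+\mathsf J^2)$ is smooth and $\La F=0$. Because $v'$ ranges over a plane, $\Delta_vF\ge0$. Also $v\cdot\nabla_vF\le1$. Hence
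\begin{equation}\label{eq:submart}
(\La+\gamma\Ls)F\ge-\gamma.
\end{equation}
Since $\eps\le\e^{-\Psi}$, we have $F\le-\Psi+\frac12\log(1+|v|^2)$. Integrating \eqref{eq:submart} from $\eps$ to $t$ and using $\EE|V_t|^2=n$, we obtain
\begin{equation}\label{eq:psi}
\EE\Psi(X_t)\le C+\int_\eps^t\gamma(s)\ud s+\int\bigl(\Psi-\log(|v'|\cos r)\bigr)\ud\nu_\eps.
\end{equation}

It remains to bound the last integral. We have $\Psi\le1$ on $S_\eps$ and $|\Psi'|\le1/(16\eps)$, so $\int\Psi\ud\nu_\eps\le1+\sqrt n$. The function $1/|v'|$ has a finite Gaussian mean, and $\Ent(\nu_\eps\mid\mu)\le H_\eps$. Therefore \eqref{eq:gibbs} and \eqref{eq:weight} give
\begin{equation*}
\int\bigl(-\log(|v'|\cos r)-16n\Psi\bigr)\ud\nu_\eps\le C.
\end{equation*}
The last integral in \eqref{eq:psi} is thus at most $C$, and \eqref{eq:entlow} proves (i).

\emph{Step 4: the weighted surface.}
Take the metric $\ud r^2+b^2\ud\theta^2$ for $0\le r\le\pi$, and $U=\Psi$. Both are symmetric about $r=\pi/2$. By \eqref{eq:secs}, the Gauss curvature is at least $\frac34+\frac32y$. The eigenvalues of $\nabla^2U$ are $\Psi''\ge-\frac18-y$ and $\Psi'b'/b\ge0$. This gives the curvature bounds.

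Define $\nu_0$ as before. The radial density is now proportional to $\e^{-3\Psi}\sin r$. As in Step 2, $H_\eps\ge\log(1/\eps)-C$ and $\int\e^{-32\Psi}\ud\mu_x\le C\e^{-H_\eps}$, so \eqref{eq:entlow} holds with $n=2$. Finally, $(\La+\gamma\Ls)(U+|v|^2/2)\le2\gamma$ gives $\EE\Psi(X_t)\le C+2\gamma t$.
\end{proof}

\subsection{Hyperbolic space}
Without compactness, a single space suffices.

\begin{theorem}\label{thm:hyp}
Let $M=\mathbb H^n$ with $n\ge3$, let $r$ be the distance to a fixed point, and let $U=nr^2/2$. Then $\Ric+\nabla^2U\ge1$. For all $\gamma,t>0$ and $1<p<q<\infty$,
\begin{equation*}
\sup_{0<\Ent_\mu(g)<\infty}\frac{\Ent_\mu(\Pt_tg)}{\Ent_\mu(g)}=1,\qquad\|\Pt_t\|_{L^p\to L^q}=\infty.
\end{equation*}
\end{theorem}

\begin{proof}
We have $\Ric=-(n-1)$ and $\nabla^2U\ge n$. Let $g$ be the normalized indicator of $\{R\le r\le R+1\}$, so that $\Ent_\mu(g)=nR^2/2+O(R)$ as $R\to\infty$. By It\^o's formula the energy $U+|v|^2/2$ has an integrable supremum on bounded time intervals, so the process does not explode.

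Let $v'$ be the component of $v$ orthogonal to $\nabla r$, and put $F=\frac12\log(1+\sinh^2r\,|v'|^2)$. Angular momentum is conserved and $v'$ has at least two dimensions, so \eqref{eq:submart} holds. Moreover $0\le F\le r+\log(1+|v|)$. Localization and dominated convergence give $\EE F(X_t,V_t)\ge R-C-\gamma t$. Apply \eqref{eq:gibbs} to $nRF$. Since $\log\int\e^{nRF}\ud\mu\le nR^2/2+O(R\log R)$, for fixed $\gamma t$ we find
\begin{equation*}
\Ent_\mu(\Pt_tg)\ge nR^2/2-O(R\log R).
\end{equation*}
This proves the first claim.

Let $p',q'$ be the conjugate exponents and $f=(\Pt_tg)^{1/q'}$. By Jensen's inequality, \eqref{eq:gibbs} and duality,
\begin{equation*}
\Ent_\mu(\Pt_tg)\le q'\int g\log\Pt_t^*f\ud\mu\le\frac{q'}{p'}\Ent_\mu(g)+q'\log\|\Pt_t\|_{L^p\to L^q}.
\end{equation*}
As $q'<p'$, letting $R\to\infty$ proves the second claim.
\end{proof}

\section{R\'enyi divergence decay under a Ricci bound}\label{sec:ricci}

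\subsection{A space-time estimate at a given scale}
Let $\mathsf E_h$ be the spectral projection of $-L$ onto $[0,h^{-2})$. The next estimate says that a time window of length $h$ controls all spatial frequencies above $1/h$.

\begin{proposition}\label{prop:block}
Assume $\Ric+\nabla^2U\ge0$. Let $\bar\gamma h\ge1$, and let the friction be smooth with $\bar\gamma/2\le\gamma(t)\le\bar\gamma$ on $[0,h]$. For $f_0\in L^2(\mu)$, the solution of $(\partial_t+\La)f=\gamma\Ls f$ satisfies
\begin{equation}\label{eq:block}
\|f_h\|^2\le\max_{0\le t\le h}\|\mathsf E_h\Pi f_t\|^2+700\,\bar\gamma h\,\bigl(\|f_0\|^2-\|f_h\|^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By scaling and density we may assume $h=1$ and $f\in\mathcal S$. Put
\begin{equation*}
u=\Pi f,\qquad j=\Pi(vf),\qquad\Theta=\Pi\bigl((v\otimes v-I)f\bigr),\qquad\mathcal D=\|\nabla_vf\|^2.
\end{equation*}
The Hermite expansion in $v$ gives $\|j\|^2+\|\Theta\|^2\le\mathcal D$ and $\|f-u\|^2\le\mathcal D$. Let $\psi=(1-L)^{-1}u$. By the spectral theorem and the integrated Bochner formula,
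\begin{equation*}
E:=-\langle u,L\psi\rangle=\|L\psi\|^2+\|\nabla\psi\|^2\ge\|\nabla^2\psi\|^2+\|\nabla\psi\|^2.
\end{equation*}
The corrector $\mathcal C=\langle j,\nabla\psi\rangle$ therefore satisfies $|\mathcal C|\le\sqrt{E\mathcal D}$. By \eqref{eq:moments}, $\partial_tu=\nabla^*j$ and
\begin{equation*}
\mathcal C'=-E+\langle\Theta,\nabla^2\psi\rangle-\gamma\langle j,\nabla\psi\rangle+\langle j,\nabla(1-L)^{-1}\nabla^*j\rangle.
\end{equation*}
The last term is at most $\|j\|^2$. Since $\bar\gamma\ge1$,
\begin{equation*}
\mathcal C'\le-E+\bar\gamma\sqrt{E\mathcal D}+\mathcal D\le-\tfrac12E+\tfrac32\bar\gamma^2\mathcal D.
\end{equation*}
Multiply by $\chi=\sin^2\pi t$ and integrate by parts. Using $|\chi'\mathcal C|\le\frac14\chi E+4\pi^2\mathcal D$, we obtain
\begin{equation*}
\int_0^1\chi E\ud t\le164\,\bar\gamma^2\int_0^1\mathcal D\ud t.
\end{equation*}
Since $\lambda/(1+\lambda)\ge1/2$ for $\lambda\ge1$, at each time
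\begin{equation*}
\|f_1\|^2\le\|f_t\|^2\le\mathcal D+2E+\|\mathsf E_1u\|^2.
\end{equation*}
Average this inequality with the weight $2\chi$, and use $\|f_0\|^2-\|f_1\|^2=2\int_0^1\gamma\mathcal D\ge\bar\gamma\int_0^1\mathcal D$.
\end{proof}

\subsection{Constant friction}

\begin{theorem}[Sharp halving time]\label{thm:halving}
There are universal constants $c,C,R_0>0$ such that the following hold for all $R\ge R_0$ and $\rho>0$.
\begin{enumerate}
\item[(i)] Let $M$ be closed, and assume $\Ric+\nabla^2U\ge0$ and \eqref{eq:lsi}. This holds in particular under \eqref{eq:BE}. If $\Ren_2(\nu_0\mid\mu)\le R$, then for every $\gamma>0$
\begin{equation*}
\Ren_2(\nu_t\mid\mu)\le R/2\qquad\text{for }t\ge C(R/\gamma+\gamma/\rho).
\end{equation*}
\item[(ii)] There is a closed manifold with $\Ric\ge\rho$ and $U=0$ on which, for every $\gamma>0$, some law with $\Ren_2(\nu_0\mid\mu)=R$ satisfies
\begin{equation*}
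\Ren_2(\nu_t\mid\mu)>R/2\qquad\text{for }t\le c(R/\gamma+\gamma/\rho).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $s$ with $\e^{2\rho s}=3$. By Gross's theorem, $Q_s$ is a contraction from $L^{4/3}$ to $L^2$. For a probability density $u$ on $M$, H\"older's inequality then gives
\begin{equation*}
\|\mathsf E_hu\|^2\le\e^{2s/h^2}\|Q_su\|^2\le3^{1/(\rho h^2)}\|u\|_{L^{4/3}}^2\le3^{1/(\rho h^2)}\|u\|.
\end{equation*}
Take $h=\max\{1/\gamma,\sqrt{10/(\rho R)}\}$ and $R\ge10$. Let $y(t)=\exp\Ren_2(\nu_t\mid\mu)$, which is nonincreasing. Suppose $y(t)\ge\e^{R/2}$, and apply \eqref{eq:block} to the density on $[t,t+h]$. The first term on the right is at most $3^{R/10}\sqrt{y(t)}\le y(t)/2$. Hence
\begin{equation*}
y(t+h)\le\Bigl(1-\frac1{2(1+700\gamma h)}\Bigr)y(t)\le\exp\Bigl(-\frac1{1402\gamma h}\Bigr)y(t).
\end{equation*}
After at most $702\gamma hR$ windows we have $y\le\e^{R/2}$. The elapsed time is at most $702\gamma h^2R\le702(R/\gamma+10\gamma/\rho)$.

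(ii) By scaling, let $\rho=1$. First use Theorem~\ref{thm:linear}(i) with $n=5$. For large $R$, choose $\eps$ with $H_\eps=R$. The initial density is a normalized indicator, so $\Ren_2(\nu_0\mid\mu)=R$. By \eqref{eq:intro-linear}, $\Ren_2(\nu_t\mid\mu)\ge R-C-80\gamma t$. For large $R$ this exceeds $R/2$ when $t\le R/(320\gamma)$.

Next let $u$ be a first eigenfunction of the unit sphere $S^2$ with $|u|\le1$, so that $\|\nabla u\|^2=2\|u\|^2$. We have
\begin{equation*}
\frac{\ud}{\ud t}\langle\Pt_tu,u\rangle=\langle\nabla_v\Pt_tu,\nabla u\rangle,\qquad
2\gamma\int_0^\infty\|\nabla_v\Pt_tu\|^2\ud t\le\|u\|^2.
\end{equation*}
By the Cauchy--Schwarz inequality, $\|\Pt_tu\|\ge(1-\sqrt{t/\gamma})\|u\|$. On $(S^2)^N$ take the density $\prod_i(1+u(x_i))$, choosing $N$ and the amplitude of $u$ so that $N\log(1+\|u\|^2)=R$. For $t\le\gamma/16$, concavity of the logarithm gives
\begin{equation*}
\Ren_2(\nu_t\mid\mu)=N\log(1+\|\Pt_tu\|^2)\ge9R/16.
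\end{equation*}
The product of the two manifolds has $\Ric\ge1$ and carries both initial laws, each extended by equilibrium on the other factor. Given $\gamma$, use the slower one.
\end{proof}

\subsection{Annealed friction}

\begin{theorem}[Mixing from every point]\label{thm:anneal}
Let $M$ be closed with $\Ric\ge0$ and diameter at most $D$, and let $U=0$. Put $c=1/15000$ and use the schedule
\begin{equation*}
\gamma(t)=\frac1D\Bigl(1+\frac n{\e^{ct/D}-1}\Bigr).
\end{equation*}
For every law of $X_0$, the process started with Gaussian velocity satisfies
\begin{equation*}
\Ren_2(\nu_t\mid\mu)\le9n\log\frac1{1-\e^{-ct/D}},\qquad t>0.
\end{equation*}
\end{theorem}

\begin{proof}
By scaling, let $D=1$.

\emph{Step 1: low frequencies.}
Let $(\lambda_i,\phi_i)$ be the eigenpairs of $-\Delta$, orthonormal in $L^2(\mu_x)$, and put
\begin{equation*}
\beta(z)=\sup_x\sum_{0<\lambda_i<z^2}\phi_i(x)^2.
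\end{equation*}
By Jensen's inequality, $\|\mathsf E_h(u-1)\|^2\le\beta(1/h)$ for every probability density $u$. The Zhong--Yang bound $\lambda_1\ge\pi^2$ \cite{ZY} gives $\beta(z)=0$ for $z\le3$.

Let $k_s$ be the kernel of $Q_s$ relative to $\mu_x$. Wang's Harnack inequality \cite{Wang} states that $(Q_sf(x))^2\le Q_s(f^2)(y)\,\e^{d(x,y)^2/(2s)}$. Integrating in $y$ and optimizing over $f$ gives $k_s(x,x)\le\e^{1/s}$. By the Li--Yau inequality \cite{LY}, $s^{n/2}k_s(x,x)$ is nondecreasing in $s$.

Now $1+\beta(z)\le\e^{sz^2}\sup_xk_s(x,x)$. If $z\le n$, take $s=1/z$ to get $\log(1+\beta(z))\le2z$. If $z\ge n$, take $s=n/z^2$ and compare with time $1/n$ to get $\log(1+\beta(z))\le2n+n\log(z/n)$. In both cases
\begin{equation}\label{eq:beta}
1+\beta(z)\le(1+z/n)^{3n}.
\end{equation}

\emph{Step 2: a barrier.}
Write $\gamma(t)=1+z(t)$, so that $z'=-cz(1+z/n)$ and $0\le(1/\gamma)'\le c$. Define
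\begin{equation*}
B(t)=(1+z(t)/n)^{9n}-1=(1-\e^{-ct})^{-9n}-1.
\end{equation*}
If $z\le2$, then $\beta(\gamma)=0$. Otherwise $\gamma\le3z/2$, and \eqref{eq:beta} gives $1+\beta(\gamma)\le\sqrt{1+B}$. Also $B\ge9z$ and $B'=-9cz(1+B)$. Consequently
\begin{equation}\label{eq:barrier}
\beta(\gamma(t))\le B(t)/2,\qquad B'\ge-9c\gamma B.
\end{equation}

\emph{Step 3: iteration.}
Fix $t_0=t$, and define $t_k\downarrow0$ by $t_k=t_{k+1}+1/\gamma(t_{k+1})$. This is possible because $s\mapsto s+1/\gamma(s)$ is an increasing bijection of $(0,\infty)$. On $[t_{k+1},t_k]$, Proposition~\ref{prop:block} applies with $\bar\gamma=\gamma(t_{k+1})$ and $\bar\gamma h=1$.

Start the process at time $t_N$ from a smooth spatial density $q$. Let $g_s$ be its density at time $s$, and $y(s)=\|g_s-1\|^2$. With $\theta=1/701$, \eqref{eq:block} and \eqref{eq:barrier} give
\begin{equation*}
y(t_k)\le(1-\theta)y(t_{k+1})+\tfrac\theta2B(t_{k+1}),\qquad B(t_k)\ge(1-9c)B(t_{k+1}).
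\end{equation*}
As $9c\le\theta/2$, it follows that $(y-B)(t_k)\le(1-\theta)(y-B)(t_{k+1})$. Therefore
\begin{equation*}
y(t)\le B(t)+(1-\theta)^N\|q-1\|^2.
\end{equation*}
Let $N\to\infty$, and then let $q\mu_x$ converge weakly to the law of $X_0$. The continuity properties in Section~\ref{sec:setting} and lower semicontinuity give $\Ren_2(\nu_t\mid\mu)\le\log(1+B(t))$.
\end{proof}

Metrics with $\Ric\ge1$ have diameter at most $\pi\sqrt{n-1}$, so a single schedule of this form works for all of them. Its order of growth at $t=0$ is necessary.

\begin{corollary}\label{cor:necessary}
Let $n\ge5$, $U=0$ and $t>0$. Suppose that, for a given friction schedule, $\Ent(\nu_t\mid\mu)$ is bounded uniformly over all metrics on $S^n$ with $\Ric\ge1$ and all laws of $X_0$. Then
\begin{equation*}
\liminf_{\eps\to0}\frac1{\log(1/\eps)}\int_\eps^t\gamma(s)\ud s\ge\frac1{36}.
\end{equation*}
\end{corollary}

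\begin{proof}
Divide \eqref{eq:linear} by $\log(1/\eps)$, and note that $3(n-2)/(64n)\ge1/36$.
\end{proof}

\section{Space-time logarithmic Sobolev inequality}\label{sec:stlsi}

In this section and the next we make the following assumption.

\begin{assumption}\label{ass}
The manifold $M$ is closed, with diameter $D$, and \eqref{eq:lsi} holds. Moreover $\sec\ge-\kappa^2$ and $\nabla^2U\ge-K$ for some $\kappa,K\ge0$.
\end{assumption}

With the convention $\zeta=1$ when $\kappa=0$, set
\begin{equation*}
\zeta=\kappa D\coth(\kappa D),\qquad K_*=K+2n\kappa^2,\qquad\lambda=\rho+2K_*,\qquad\Lambda=\zeta\lambda.
\end{equation*}
A \emph{regular path} is a family of positive probability densities $g_t$ together with a field $A_t(x,v)\in T_xM$, such that $g,1/g,A\in\mathcal S$ and
\begin{equation*}
(\partial_t+\La)g=\nabla_v^*(gA).
\end{equation*}
We write $q_t=\Pi g_t$ and $\mathcal A_t=\int g_t|A_t|^2\ud\mu$. Inside the Wasserstein distance $W_2$, densities on $M$ are identified with measures.

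\subsection{The Wasserstein acceleration inequality}
We use the following results of McCann \cite{McC} and of Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite[Sections 3 and 4]{CMS}. The optimal map between two absolutely continuous probability measures on $M$ is $\mathcal T(x)=\exp_x(-\nabla\phi(x))$, with $\phi$ semiconcave. For almost every $x$ under the source measure, $\mathcal T(x)$ is not a cut point of $x$, and $\phi$ has an Alexandrov Hessian $S$ at $x$. At such points the Hessian $\mathsf H$ of $\frac12d(\cdot,\mathcal T(x))^2$ satisfies $\mathsf H-S>0$, and the densities $f_0,f_1$ relative to volume satisfy
\begin{equation}\label{eq:MA}
f_0(x)=f_1(\mathcal T(x))\,\det\bigl(\mathrm d(\exp_x)_{-\nabla\phi(x)}\bigr)\det(\mathsf H-S).
\end{equation}

\begin{lemma}\label{lem:accel}
Let $(g,A)$ be a regular path, and let $\sigma$ be a probability density on $M$ of finite entropy. Put $\mathsf w(t)=W_2(q_t,\sigma)$. Then, for small $s>0$,
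\begin{multline}\label{eq:accel}
\frac{\mathsf w(t+s)^2+\mathsf w(t-s)^2-2\mathsf w(t)^2}{2s^2}
\le(4\zeta-2)\Ent_v(g_t)-\Ent_{\mu_x}(q_t)+\Ent_{\mu_x}(\sigma)\\
+\frac{K_*}2\mathsf w(t)^2+\mathsf w(t)\sqrt{\mathcal A_t}+O(s),
\end{multline}
where the error is uniform in $t$ and $\sigma$.
\end{lemma}

\begin{proof}
Let $m$ and $\Sigma$ be the conditional mean and covariance of $v$ given $x$ under $g_t\mu$. They are smooth in $(t,x)$, and $\Sigma>0$. Let $\mathcal T$ transport $q_t\mu_x$ to $\sigma\mu_x$. Write $\xi=\nabla\phi$ and $r=|\xi|=d(x,\mathcal T(x))$.

\emph{Step 1: a competing coupling.}
By \eqref{eq:moments}, the flow $\mathsf X_s$ of $m_{t+s}$ carries $q_t\mu_x$ to $q_{t+s}\mu_x$. With $a=\partial_tm+\nabla_mm$, we have uniformly
\begin{equation*}
\exp_x^{-1}\mathsf X_s(x)=sm+\tfrac12s^2a+O(s^3).
\end{equation*}
By Hessian comparison, $\frac12d(\cdot,y)^2$ has second derivative at most $\zeta$ along unit-speed geodesics, in the sense of distributions. Hence
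\begin{equation*}
\tfrac12d(\exp_xw,\mathcal T(x))^2\le\tfrac12r^2+\xi\cdot w+\tfrac\zeta2|w|^2.
\end{equation*}
The couplings $(\mathsf X_{\pm s},\mathcal T)$ therefore bound the left side of \eqref{eq:accel} by
\begin{equation}\label{eq:step1}
\int(\xi\cdot a+\zeta|m|^2)\,q_t\ud\mu_x+O(s).
\end{equation}

\emph{Step 2: the momentum equation.}
For a fixed smooth vector field $\xi$, the time derivative of $\int m\cdot\xi\,q_t\ud\mu_x$ is $\int(a\cdot\xi+\nabla\xi(m,m))q_t\ud\mu_x$. Comparing with \eqref{eq:moments},
\begin{equation*}
\int a\cdot\xi\,q_t\ud\mu_x=\int(\Sigma:\nabla\xi-\nabla U\cdot\xi)\,q_t\ud\mu_x+\int g_tA_t\cdot\xi\ud\mu.
\end{equation*}
All coefficients are smooth, so this identity extends to $\xi=\nabla\phi$ with the distributional Hessian of $\phi$. By semiconcavity, that Hessian is a measure with density $S$ and a negative semidefinite singular part. Since $\Sigma>0$, we get
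\begin{equation}\label{eq:step2}
\int a\cdot\xi\,q_t\ud\mu_x\le\int(\Sigma:S-\nabla U\cdot\xi)\,q_t\ud\mu_x+\mathsf w(t)\sqrt{\mathcal A_t}.
\end{equation}

\emph{Step 3: the stress term.}
Let $z=\kappa r\coth(\kappa r)$, so that $1\le z\le\min\{\zeta,1+\kappa^2r^2/3\}$. Hessian comparison gives $P:=zI-S\ge\mathsf H-S>0$. Put $e=\tr\Sigma-n-\log\det\Sigma\ge0$. Considering eigenvalues, we have $\tr\Sigma\le2e+2n$ and $\Sigma:P\ge n+\log\det(\Sigma P)$. Thus
\begin{equation*}
\Sigma:S=z\tr\Sigma-\Sigma:P\le e+(z-1)\tr\Sigma-\log\det P
\le(2\zeta-1)e+\tfrac23n\kappa^2r^2-\log\det P.
\end{equation*}
By Bishop's comparison theorem, the first determinant in \eqref{eq:MA} is at most $\exp(n\kappa^2r^2/6)$. Therefore
\begin{equation*}
-\log\det P\le-\log q_t+\log\sigma(\mathcal T)+U-U(\mathcal T)+\tfrac16n\kappa^2r^2.
\end{equation*}
Also $U-U(\mathcal T)-\nabla U\cdot\xi\le Kr^2/2$. Adding these bounds,
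\begin{equation}\label{eq:step3}
\Sigma:S-\nabla U\cdot\xi+\zeta|m|^2\le(2\zeta-1)(e+|m|^2)-\log q_t+\log\sigma(\mathcal T)+\tfrac12K_*r^2.
\end{equation}
Among laws with mean $m$ and covariance $\Sigma$, the entropy relative to the standard Gaussian is smallest for the Gaussian law, where it equals $(e+|m|^2)/2$. Hence $\int(e+|m|^2)q_t\ud\mu_x\le2\Ent_v(g_t)$. Integrate \eqref{eq:step3} and combine it with \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

The Euclidean form of the next inequality is in \cite{LLH}, where the case of Hamiltonian flows is also credited to Mitra, Srinivasan, Wang and Wibisono.

\begin{corollary}[Characterization of sectional curvature]\label{cor:char}
Let $M$ be closed and $U=0$. Then $\sec\ge0$ if and only if
\begin{equation}\label{eq:evi}
\frac{\ud^2}{\ud t^2}\frac12W_2^2(q_t,\sigma)\le2\Ent_v(g_t)-\Ent_{\mu_x}(q_t)+\Ent_{\mu_x}(\sigma)
\end{equation}
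in distributions, for every regular path with $A=0$ and every $\sigma$ of finite entropy.
\end{corollary}

\begin{proof}
If $\sec\ge0$, integrate \eqref{eq:accel} against a nonnegative test function and let $s\to0$.

Conversely, take a smooth positive density $q$ and a smooth vector field $w$. Transport $g_0=q\exp(Nv\cdot w-N^2|w|^2/2)$ by the geodesic flow. This path is regular by Lemma~\ref{lem:reg}, and
\begin{equation*}
2\Ent_v(g_t)\le2\Ent_\mu(g_0)=2\Ent_{\mu_x}(q)+N^2\int|w|^2q\ud\mu_x.
\end{equation*}
As $N\to\infty$, the spatial law at time $s/N$ converges to the image $q^s$ of $q\mu_x$ under $x\mapsto\exp_x(sw(x))$. By \eqref{eq:evi}, the function $W_2^2(q^s,\sigma)-s^2\int|w|^2q\ud\mu_x$ is concave in $s$. Let $q\mu_x\to\delta_x$ and $\sigma\mu_x\to\delta_y$. It follows that $\nabla^2\frac12d(\cdot,y)^2\le I$ near $y$. For $y=\exp_x\xi$ and a unit vector $w\perp\xi$, this Hessian evaluated at $(w,w)$ is $1-\frac13\sec(w,\xi)|\xi|^2+O(|\xi|^3)$. Hence $\sec\ge0$.
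\end{proof}

\subsection{The inequality for regular paths}
With $\sigma=1$, the term $K_*\mathsf w^2/2$ in \eqref{eq:accel} can exceed the spatial entropy. We therefore take $\sigma$ to be a proximal point of $q_t$.

\begin{theorem}[Space-time logarithmic Sobolev inequality]\label{thm:stlsi}
Let Assumption~\ref{ass} hold, and let $T=8\rho^{-1/2}$. Every regular path on $[0,T]$ satisfies
\begin{equation}\label{eq:stlsi}
\max_{0\le t\le T}\Ent_\mu(g_t)\le\frac{26}{\rho T}\int_0^T\bigl(\Lambda I_v(g_t)+\mathcal A_t\bigr)\ud t.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the proximal entropy.}
Define
\begin{equation*}
\Phi(q)=\min_\sigma\Bigl\{\Ent_{\mu_x}(\sigma)+\frac\lambda2W_2^2(q,\sigma)\Bigr\}.
\end{equation*}
The minimum is attained by compactness, and $\Phi$ is Lipschitz in $W_2$. We claim that, for smooth positive $q$,
\begin{equation}\label{eq:prox}
0\le\Phi(q)\le\frac\lambda{\lambda+\rho}\Ent_{\mu_x}(q).
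\end{equation}
We follow the argument of Otto and Villani \cite{OV}. Let $E_s$ and $I_s$ be the entropy and the Fisher information of $Q_sq$. The curve $Q_sq$ has $W_2$-speed at most $\sqrt{I_s}$, and $E_s'=-I_s$. By \eqref{eq:lsi}, $\sqrt{I_s}\le-\sqrt{2/\rho}\,(\sqrt{E_s})'$, and so
\begin{equation*}
W_2(q,Q_sq)\le\sqrt{2/\rho}\,\bigl(\sqrt{E_0}-\sqrt{E_s}\bigr).
\end{equation*}
Choose $s$ with $\sqrt{E_s}=\frac\lambda{\lambda+\rho}\sqrt{E_0}$. The competitor $\sigma=Q_sq$ gives \eqref{eq:prox}.

\emph{Step 2: a differential inequality.}
Fix $t$, and let $\sigma$ attain $\Phi(q_t)$. Use the same $\sigma$ as a competitor at times $t\pm s$. The second difference quotient of $\Phi(q_t)$ is then at most $\lambda$ times the right side of \eqref{eq:accel}. Substitute $\Ent_{\mu_x}(\sigma)=\Phi(q_t)-\lambda\mathsf w^2/2$, and use $K_*\le\lambda/2$ and \eqref{eq:entv}. This gives the bound
\begin{equation*}
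2\Lambda I_v(g_t)-\lambda\bigl(\Ent_{\mu_x}(q_t)-\Phi(q_t)\bigr)-\frac{\lambda^2}4\mathsf w^2+\lambda\mathsf w\sqrt{\mathcal A_t}+O(s).
\end{equation*}
The two terms containing $\mathsf w$ sum to at most $\mathcal A_t$. By \eqref{eq:prox} and $\lambda\ge\rho$, letting $s\to0$ yields
\begin{equation}\label{eq:diff}
\frac{\ud^2}{\ud t^2}\Phi(q_t)+\frac\rho2\Ent_{\mu_x}(q_t)\le2\Lambda I_v(g_t)+\mathcal A_t
\qquad\text{in distributions on }(0,T).
\end{equation}

\emph{Step 3: integration in time.}
Let $H$ be the left side of \eqref{eq:stlsi}. Let $\bar I$ and $\bar{\mathcal A}$ be the time averages of $I_v(g_t)$ and $\mathcal A_t$. The derivative of $\Ent_\mu(g_t)$ is $\int A_t\cdot\nabla_vg_t\ud\mu$. Its oscillation on $[0,T]$ is therefore at most $T(\bar I\bar{\mathcal A})^{1/2}\le4\bar I+4\bar{\mathcal A}/\rho$. With \eqref{eq:entv},
\begin{equation*}
\Ent_{\mu_x}(q_t)\ge H-4\bar I-4\bar{\mathcal A}/\rho-\tfrac12I_v(g_t).
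\end{equation*}
Test \eqref{eq:diff} against $\chi=\sin^2(\pi t/T)$. This is allowed because $\chi$ and $\chi'$ vanish at the endpoints and $\Phi(q_t)$ is bounded. The average of $\chi$ is $1/2$, and the average of the negative part of $\chi''$ is $2\pi/T^2$. Since $0\le\Phi(q_t)\le H$,
\begin{equation*}
\frac\rho4\Bigl(H-5\bar I-\frac{4\bar{\mathcal A}}\rho\Bigr)\le\frac{2\pi}{T^2}H+2\Lambda\bar I+\bar{\mathcal A}.
\end{equation*}
Now $2\pi/T^2\le\rho/8$ and $\rho\le\Lambda$. We conclude that $\rho H\le26\Lambda\bar I+16\bar{\mathcal A}$.
\end{proof}

\section{Hypocoercive hypercontractivity}\label{sec:hyper}

\begin{theorem}\label{thm:hyper}
Let Assumption~\ref{ass} hold, let $\gamma>0$ be constant, and set
\begin{equation*}
T=\frac8{\sqrt\rho},\qquad\omega=\frac{\gamma\rho}{52(\Lambda+\gamma^2)}.
\end{equation*}
For $t\ge0$ and $p,q>1$ with $q-1\le\e^{\omega(t-T)}(p-1)$,
\begin{equation}\label{eq:hyper}
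\|\Pt_tf\|_{L^q(\mu)}\le\|f\|_{L^p(\mu)}.
\end{equation}
Consequently, for every initial law,
\begin{equation*}
\Ent(\nu_t\mid\mu)\le\e^{-\omega(t-T)}\Ent(\nu_0\mid\mu),\qquad
\Ren_2(\nu_t\mid\mu)\le2\e^{-\omega(t-T)}\Ren_2(\nu_0\mid\mu).
\end{equation*}
\end{theorem}

\begin{proof}
We use the forward/backward interpolation of \cite[Sections 4 and 5]{LL}. Put $\eta=\omega T/2\le1/26$ and $p_c=2/(1+\eta)$. Let each of $\varphi,\psi$ be the sum of a positive constant and a nonnegative function in $C_c^\infty(TM)$, normalized in $L^{p_c}$. Define
\begin{equation*}
\varphi_s=\Pt_s\varphi,\qquad\psi_s=\Pt_{T-s}^*\psi,\qquad Z=\int\varphi_s\psi_s\ud\mu,\qquad G_s=\varphi_s\psi_s/Z.
\end{equation*}
The number $Z$ does not depend on $s$. Since $\La$ is a derivation, Lemma~\ref{lem:reg} shows that $G$ is a regular path with $A=-\gamma\nabla_v\log(\varphi_s/\psi_s)$. Let
\begin{equation*}
\mathcal D=\frac1T\int_0^T\!\!\int G_s\bigl(|\nabla_v\log\varphi_s|^2+|\nabla_v\log\psi_s|^2\bigr)\ud\mu\ud s.
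\end{equation*}
Then $\bar I\le2\mathcal D$ and $\bar{\mathcal A}\le2\gamma^2\mathcal D$, so Theorem~\ref{thm:stlsi} gives
\begin{equation}\label{eq:ends}
\Ent_\mu(G_0)+\Ent_\mu(G_T)\le\frac{104(\Lambda+\gamma^2)}\rho\,\mathcal D=\frac{\gamma T}\eta\,\mathcal D.
\end{equation}

Integration by parts gives
\begin{equation*}
\frac{\ud}{\ud s}\int G_s\log\frac{\psi_s}{\varphi_s}\ud\mu=\gamma\int G_s\bigl(|\nabla_v\log\varphi_s|^2+|\nabla_v\log\psi_s|^2\bigr)\ud\mu.
\end{equation*}
Integrate over $[0,T]$, and use $\varphi_s\psi_s=ZG_s$ at both endpoints:
\begin{equation*}
2\log Z+\gamma T\mathcal D=2\int G_0\log\varphi\ud\mu+2\int G_T\log\psi\ud\mu-\Ent_\mu(G_0)-\Ent_\mu(G_T).
\end{equation*}
By \eqref{eq:gibbs}, the right side is at most $\eta(\Ent_\mu(G_0)+\Ent_\mu(G_T))$. With \eqref{eq:ends} we get $Z\le1$. By density and positivity, $\Pt_T$ is a contraction from $L^{p_c}$ to $L^{p_c'}$.

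Let $\alpha=p_c'/p_c=(1+\eta)/(1-\eta)\ge\e^{\omega T}$. Interpolation with $L^\infty$ gives a contraction from $L^p$ to $L^q$ with $q=\alpha p$ when $p\ge p_c$. Interpolation with $L^1$ gives one with $q'=p'/\alpha$ when $p\le p_c$. In both cases $q-1\ge\alpha(p-1)$. Iterating $\lfloor t/T\rfloor$ times proves \eqref{eq:hyper}.

For a bounded probability density $g$, $\log\|g\|_{L^p}=(p-1)\Ent_\mu(g)+o(p-1)$. Letting $p\downarrow1$ in \eqref{eq:hyper} gives the entropy bound for such $g$. Truncation and lower semicontinuity give it in general. For the R\'enyi bound we may assume $t\ge T$, and we take $p=1+\e^{-\omega(t-T)}\le2$. By \eqref{eq:hyper} and H\"older's inequality,
\begin{equation*}
\log\|\Pt_tg\|^2\le2\log\|g\|_{L^p}\le2(p-1)\log\|g\|^2.\qedhere
\end{equation*}
\end{proof}

If $U=0$ and $\sec\ge0$, Theorem~\ref{thm:hyper} halves $\Ren_2$ in time $\mathcal O(1/\gamma+\gamma/\rho)$, whatever its initial value. This includes all closed surfaces with $\Ric\ge\rho$, so the restriction $n\ge3$ in Theorem~\ref{thm:trap} is sharp. Neither of the two lower bounds in Assumption~\ref{ass} can be replaced by \eqref{eq:BE}: Theorem~\ref{thm:linear}(i) has $K=0$, and Theorem~\ref{thm:linear}(ii) has $\kappa=0$.

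\end{document}
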